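# On Rigidity and Reconstructability of Scale-Limited Signals with Exponentially Decaying Wavelets

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the reconstructability problem of scale-limited extrapolation for every dyadic multiresolution analysis on the line with one exponentially decaying scaling function. Neither smoothness nor an algebraic form of the filter is assumed. The main result is a rigidity theorem: if a single signal in such a model has a gap in its support, then the model has a compactly supported generator. Consequently, any noise-free segment determines the whole signal, unless the model contains a nonzero signal supported on a half-line. The largest interval $[-\Pi,\Pi]$ determined by $[-T,T]$ at scale $J$ has either $\Pi=\infty$ or $\Pi=2^{-J}\lceil 2^JT\rceil$, which settles for this class a problem of Lin and Kuo. Under the same decay assumption in any dimension, a signal is determined inside a bounded region by its values on an arbitrarily thin collar, unless the model has a compactly supported generator. The rigidity theorem fails under every subexponential decay bound.

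## 1 Introduction

A band-limited signal is determined by any of its segments, and can be recovered by the algorithm of Papoulis [13] and Gerchberg [3]. Xia, Kuo and Zhang [16] carried this algorithm over to scale-limited signals, that is, to the elements of a wavelet subspace $\mathcal P_J$. Lin and Kuo [9] showed that the part of such a signal which cannot be recovered from $[-T,T]$ is its component in
$$\mathcal U_J^\perp=\{f\in\mathcal P_J: f=0 \text{ on } [-T,T]\};$$
see also [10]. Two questions remain. For which wavelets is this space trivial? When it is not, how far does the observation determine the signal? The dependence of this range $\Pi$ on $T$, $J$ and the regularity is stated as an open problem in [9].

The answers are classical in two extreme situations. If the signals are analytic, then $\mathcal U_J^\perp=\{0\}$. If the model contains a compactly supported function, Lemarié [7] showed that it has a generator of minimal support. The shifts of this generator are locally linearly independent, by the work of Meyer [12], Lemarié [7], and Lemarié and Malgouyres [8]. For continuous generators, Dobrić, Gundy and Hitczenko [2] extended the independence to sets of positive measure.

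Neither argument applies to a general wavelet with exponential decay. This class contains the Daubechies and spline wavelets, the recursive filter banks of [5], and an infinite-dimensional family with non-rational analytic filters. Such a wavelet cannot be infinitely differentiable with bounded derivatives [1, Section 5.5], and in general infinitely many basis functions overlap every interval. The difficulty is to decide whether their tails can cancel exactly.

In this research we show that exact cancellation has only the obvious causes. Assuming exponential decay, we prove the following.

1. On the line, suppose that one signal vanishes on an interval and is nonzero on both sides of it. Then the model has a compactly supported generator with a finite filter.
2. On the line, extrapolation is unique if and only if no nonzero signal is supported on a half-line. We express this condition through the filter and find the exact range in all cases.
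3. In any dimension, a thin collar determines the region that it surrounds, unless the model has a compactly supported generator. Separability is not assumed.

We also show that the first statement is false under every subexponential decay bound, and that Sobolev regularity does not determine $\Pi$.

The proof is a self-improving argument in rational approximation. Two ways of sampling a scale-limited signal are related by a fixed analytic transfer function $R$. A gap in one signal turns a good rational approximation of $R$ into another one of far lower degree, while retaining a fixed fraction of the correct digits. Only a rational function can have this property. The single step is related to the theory of rapid rational approximation of Gonchar [4] and Sadullaev [15]. We also use Hörmander's method of subharmonic limits [6, Chapter 16], and a dimension count of the Berlekamp–Welch type familiar from low-degree testing [14].

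Section 2 sets up the model, and Section 3 estimates the growth of sampled signals. The rigidity theorem is proved in Section 4 and applied to reconstructability in Section 5. Examples are given in Section 6, and Section 7 concludes.

## 2 Scale-limited Signals with Separated Supports

Let $\phi\in L^2(\mathbf R^d)$ be the orthonormal scaling function of a dyadic multiresolution analysis. Thus its integer shifts form an orthonormal basis of $\mathcal P_0$, and the spaces $\mathcal P_J=\{f(2^J\cdot):f\in\mathcal P_0\}$ increase and have dense union. Throughout Sections 2–5 we assume that
$$\|\phi\|_\gamma^2=\int|\phi(t)|^2e^{\gamma|t|}\,dt<\infty\quad\text{for some }\gamma>0. \tag{2.1}$$
Then $\phi$ is integrable, and the density of the union gives $\int\phi\ne0$. A *generator* is a function whose integer shifts form a Riesz basis of $\mathcal P_0$. The model is *compactly generated* if it has a compactly supported generator. Vanishing and supports are understood up to null sets.

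We call a nonzero $g\in L^2$ a *piece* if, for some $f\in\mathcal P_0$, the supports of $g$ and $f-g$ are at positive distance. The case $g=f$ is allowed. Put
$$H_g(y)=\sup\{t\cdot y:t\in\operatorname{supp}g\}.$$
Our separation condition is the following.

**(S)** For each $\nu\in\{\pm e_1,\dots,\pm e_d\}$, there is a piece $g$ such that $H_g$ is finite in a neighborhood of $\nu$.

It holds if there is one compactly supported piece. For $d=1$, it also holds if some $f\in\mathcal P_0$ vanishes on an interval and is nonzero on both sides of it.

Let $\mathbf T$ be the unit circle. Measures and norms on $\mathbf T^d$ are normalized. For $g\in L^2$ and compactly supported $\eta\in L^2$, define
$$[g,\eta](z)=\sum_{k\in\mathbf Z^d}z^k\int g(t)\eta(t-k)\,dt .$$
Then $\|[g,\eta]\|_{L^2(\mathbf T^d)}\le C_\eta\|g\|_2$. If $f=\sum a_k\phi(\cdot-k)$ and $a(z)=\sum a_kz^k$, then $[f,\eta]=a\,[\phi,\eta]$.

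The $k$th coefficient of $[\phi,\eta]$ is at most $e^{-\gamma|k|/2}\|\phi\|_\gamma\|\eta\|_\gamma$ in modulus. We can therefore fix $\rho\in(0,1)$ such that every $[\phi,\eta]$ is holomorphic near $\Omega^d$ and bounded there by $C\|\eta\|_\gamma$, where
$$\Omega=\{z\in\mathbf C:\rho^3\le|z|\le\rho^{-3}\}.$$
Orthonormality says that $[\phi,\bar\phi]=1$. Approximating $\bar\phi$ in the norm $\|\cdot\|_\gamma$, we fix a continuous compactly supported $\eta_0$ with $\int\eta_0\ne0$ such that $[\phi,\eta_0]$ has no zero on $\Omega^d$. The *transfer functions* $R_\eta=[\phi,\eta]/[\phi,\eta_0]$ are holomorphic near $\Omega^d$, and
$$[f,\eta]=R_\eta\,[f,\eta_0]\qquad\text{for all }f\in\mathcal P_0. \tag{2.2}$$

Let $\mathcal L_n$ denote the Laurent polynomials with exponents in $[-n,n]$ in each variable. The Mahler measure $M(q)=\exp\int_{\mathbf T^d}\log|q|$ satisfies [11]
$$4^{-dn}\|q\|_\infty\le M(q)\le\|q\|_2,\qquad q\in\mathcal L_n. \tag{2.3}$$
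We need three standard estimates. Here $H^2$ is the Hardy space of the unit disc.

**Lemma 1** *There are $\theta\in(0,1)$ and $C$, depending only on $\rho$, with the following properties.*

1. *Let $R$ be holomorphic near $\Omega$ with $|R|\le1$ on $\Omega$. Let $U,V\in H^2$ with $\|U\|_2+\|V\|_2\le1$, and put $D=V-RU$. Then $\log|D(z)|\le C+\theta\int_{\mathbf T}\log|D|$ for $|z|=\rho^2$.*
2. *If $F$ is holomorphic near $\Omega^d$ and $|F|\le1$ on $\Omega^d$, then $\log|F(z)|\le\theta^d\int_{\mathbf T^d}\log|F|$ for $z\in\mathbf T^d$.*
3. *Let $0\ne U\in H^2$ satisfy $|U|\le1$ on $|z|\le\rho$, and let $-\ell$ be the mean of $\log|U|$ on $|z|=\rho^2$. Then $U=bG$, where $b$ is a monic polynomial of degree at most $C\ell$ with zeros in the unit disc, and $G$ is holomorphic with $|G|\ge e^{-C\ell}$ on $|z|\le\rho^2$.*

**Proof:** In the annulus $\rho^3<|z|<1$, the function $\log|D|$ is at most the Poisson integral of its boundary values. For $|z|=\rho^2$ the Poisson kernel lies between two positive constants, and the mean of $\log^+|D|$ on each boundary circle is at most 1. This proves Property 1.

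For Property 2 with $d=1$, the same bound holds without the additive constant on both circles $|z|=\rho^{\pm2}$. The maximum principle transfers it to $\mathbf T$. For general $d$, apply this in one variable after another.

For Property 3, the Poisson–Jensen formula in $|z|<\rho$ writes $-\log|U|$ as a nonnegative harmonic function plus the Green functions
$$\log\frac{|\rho^2-\bar az|}{\rho|z-a|}$$
of the zeros $a$. Let $b$ collect the zeros with $|a|\le\rho^{3/2}$. Each of them contributes at least $\frac12\log(1/\rho)$ to $\ell$, so $\deg b\le C\ell$. The other terms add up to a nonnegative harmonic function in $|z|<\rho^{3/2}$, whose value at 0 is at most $\ell$. By Harnack's inequality it is at most $C\ell$ on $|z|\le\rho^2$. Since $|\rho^2-\bar az|/\rho\le2$, the bound on $G=U/b$ follows. □

## 3 Growth of Finely Sampled Signals

The next lemma shows that the $z$-transform of a finely sampled function grows as fast as its support permits. Together with Lemma 1, it will imply that the transform has few zeros away from the unit circle. The function may be arbitrarily flat at the edge of its support.

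**Lemma 2** *Let $0\ne g\in L^2(\mathbf R^d)$, write $H=H_g$, and let $\Gamma$ be the interior of the cone $\{H<\infty\}$. Put $u_N=N^{-d}[g(\cdot/N),\eta_0]$. Then, for every $y\in\Gamma$,*
$$\lim_{N\to\infty}\frac1N\int_{\mathbf T^d}\log|u_N(e^{y_1}z_1,\dots,e^{y_d}z_d)|=H(y).$$

**Proof:** *Step 1: an upper bound.* Let $\eta_0$ be supported in $|t|\le L$. We have
$$u_N(e^\zeta)=\int g(t)\sum_k\eta_0(Nt-k)e^{k\cdot\zeta}\,dt. \tag{3.1}$$
Locally uniformly for $y\in\Gamma$, the inequality $t\cdot y-H(y)\le\min(0,C-c|t|)$ holds on $\operatorname{supp}g$ with some $c>0$. Hence (3.1) converges absolutely in the tube $\Gamma+i\mathbf R^d$, and
$$|u_N(e^\zeta)|\le C_y\,e^{\lambda(H(y)+L|y|/N)}\quad\text{if }\operatorname{Re}\zeta=\lambda y/N,\ \lambda\ge1, \tag{3.2}$$
with $C_y$ locally bounded. In particular, the plurisubharmonic functions $w_N(\zeta)=N^{-1}\log|u_N(e^\zeta)|$ are at most $H(\operatorname{Re}\zeta)+o(1)$, locally uniformly.

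We use the compactness theorem for subharmonic functions [6, Theorem 4.1.9]. Every subsequence of $w_N$ has a further subsequence which either converges in $L^1_{\rm loc}$ to a subharmonic function $w$, or tends locally uniformly to $w\equiv-\infty$. In both cases,
$$\limsup_N\ \sup_K w_N\le\sup_Kw\quad\text{for compact }K. \tag{3.3}$$
We work along such a subsequence. The limit is $2\pi i\mathbf Z^d$-periodic, and $w\le H(\operatorname{Re}\zeta)$.

*Step 2: a lower bound at one point.* Fix a nonzero $y\in\Gamma$ and $\varepsilon>0$. Choose $\chi\in C_c^\infty$, supported in $\{t\cdot y>H(y)-\varepsilon\}$, with $\int g\chi\neq0$. For $s\ge1$, the Fourier transform of $\chi e^{-st\cdot y}$ has $L^1$ norm at most $Cs^{d+1}e^{-s(H(y)-\varepsilon)}$. Apply Parseval's formula to this function and $ge^{st\cdot y}$. For every large $s$ we obtain $\xi\in\mathbf R^d$ with
$$\Big|\int g(t)e^{t\cdot(sy+i\xi)}dt\Big|\ge e^{s(H(y)-2\varepsilon)}.$$
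For $\zeta=(sy+i\xi)/N$, the sum in (3.1) equals $e^{t\cdot(sy+i\xi)}\big(\sum_k\eta_0(Nt-k)+O(1/N)\big)$. The periodic functions $\sum_k\eta_0(Nt-k)$ tend weak-* in $L^\infty$ to $\int\eta_0$. Therefore
$$\lim_N|u_N(e^{(sy+i\xi)/N})|\ge\Big|\int\eta_0\Big|\,e^{s(H(y)-2\varepsilon)}. \tag{3.4}$$

*Step 3: complex lines.* We claim that $w(\tau y)\ge H(y)\operatorname{Re}\tau$ whenever $\operatorname{Re}\tau>0$. Suppose that this fails at $\tau_0$. By upper semicontinuity and (3.3), there are $a>0$ and a closed disc $\Delta$ about $\tau_0$ in the right half-plane such that, for each fixed $\xi$ and all large $N$,
$$w_N(\tau y+i\xi/N)\le H(y)\operatorname{Re}\tau-2a,\qquad\tau\in\Delta .$$
Take $\varepsilon,s,\xi$ as in Step 2, and set
$$\psi_N(\tau)=\log C_y+(NH(y)+L|y|)\operatorname{Re}\tau-\log|u_N(e^{\tau y+i\xi/N})|.$$
This function is superharmonic. It is nonnegative for $\operatorname{Re}\tau\ge1/N$ by (3.2), and it is at least $aN$ on $\Delta$ for large $N$. Outside $\Delta$, compare it with the Green function
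$$\log\big|(\tau+\bar\tau_0-2/N)/(\tau-\tau_0)\big|$$
of that half-plane. For large $N$ this gives $\psi_N(s/N)\ge ca(s-1)$, where $c>0$ depends only on $\Delta$.

On the other hand, (3.4) gives $\limsup\psi_N(s/N)\le C'+2\varepsilon s$, with $C'$ independent of $\varepsilon$ and $s$. Taking $\varepsilon<ca/2$ and then $s$ large yields a contradiction.

*Step 4: the whole tube.* For almost every $y\in\Gamma$, the line $\mathbf Ry$ is dense modulo $2\pi\mathbf Z^d$. Step 3 with $\operatorname{Re}\tau=1$, periodicity and upper semicontinuity then give $w(y+ix)\ge H(y)$ for all real $x$. Thus $w=H(\operatorname{Re}\zeta)$ almost everywhere, and the whole sequence $w_N$ converges to this function in $L^1_{\rm loc}$. The means of $w_N(y+ix)$ over $x$ are convex in $y$, because $w_N$ is plurisubharmonic. They converge to $H$ in $L^1_{\rm loc}(\Gamma)$, and hence pointwise. □

## 4 Rigidity of the Scale-limited Model

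Fix a compactly supported $\eta\in L^2$ and write $R=R_\eta$. Rescaling $\eta$, we assume that $|R|\le1$ on $\Omega^d$. Define $E(n)\in[0,\infty]$ by
$$e^{-E(n)}=\min\{\|qR-p\|_\infty:\ p,q\in\mathcal L_n,\ \|q\|_\infty=1\}.$$
The function $E$ is nondecreasing, and $R$ is rational if $E(n)=\infty$ for some $n$.

A *line in direction $i$* is a circle in $\mathbf T^d$ obtained by fixing all coordinates except $z_i$. These lines are parametrized by $\mathbf T^{d-1}$, which is a single point when $d=1$. Put $\kappa=(8d+4)^{-d}/(4d)$. We say that $R$ is *$(k,A)$-approximable on lines* if the following holds in each direction. On every line outside a set of measure at most $\kappa$, there are one-variable $\tilde p,\tilde q\in\mathcal L_k$ with
$$M(\tilde q)=1,\qquad\|\tilde qR-\tilde p\|_\infty\le e^{-A}.$$

**Lemma 3** *Assume (S). There is $C=C(d,\rho)$ such that the following holds for each $\varepsilon\in(0,1)$ and all sufficiently large $n$. If $0\le m\le n$, $q\in\mathcal L_m$, $p\in\mathcal L_n$, $\|q\|_\infty=1$ and $\|qR-p\|_\infty\le e^{-A}$, then $R$ is $(k,\ \theta A-Cm-k)$-approximable on lines, where $k=\lfloor\varepsilon n\rfloor$.*

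**Proof:** We treat direction 1 and write $z=(z_1,z')$. All $o(\cdot)$ terms below are independent of $m,p,q$ and $A$.

*Step 1: separating the piece.* Let $g$ be the piece given by (S) for $\nu=-e_1$, and let $f$ be the corresponding signal. Let $\delta>0$ be smaller than the distance between the supports of $g$ and $f-g$. Let $\eta,\eta_0$ be supported in $|t|\le L$, with $L$ an integer. Take for $N$ the least power of 2 with $\delta N>2(dn+L)$. It is comparable to $n$. Put
$$u=N^{-d}[g(\cdot/N),\eta_0],\qquad v=N^{-d}[g(\cdot/N),\eta],$$
and define $u',v'$ in the same way from $f-g$. All four have $L^2$ norm $O(N^{-d/2})$.

Since $f(\cdot/N)\in\mathcal P_0$, relation (2.2) gives
$$(qv-pu)+(qv'-pu')=(qR-p)(u+u').$$
By the choice of $N$, the two terms on the left have disjoint sets of exponents, so they are orthogonal. Hence $\|qv-pu\|_2\le e^{-A}\|u+u'\|_2$. For large $n$ it follows that
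$$\|q(v-Ru)\|_2\le e^{-A}. \tag{4.1}$$

*Step 2: selecting lines.* Let $\beta=-H_g(-e_1)$ and $k_0=\lfloor N\beta\rfloor-L$. The series $U=z_1^{-k_0}u$ and $V=z_1^{-k_0}v$ contain only nonnegative powers of $z_1$. Put $D=V-RU$, and let $-\ell(z')$ be the mean of $\log|U(\cdot,z')|$ on $|z_1|=\rho^2$.

Lemma 2 with $y=(2\log\rho)e_1$ gives $\int\ell=o(n)$. The negative part of $\ell(z')$ is at most $\|U(\cdot,z')\|_2$, so $\int|\ell|=o(n)$ as well. Consequently, outside a set of $z'$ of measure $o(1)$,
$$\ell(z')=o(n),\qquad\|U(\cdot,z')\|_2+\|V(\cdot,z')\|_2\le\sqrt{1-\rho^2}.$$
The second bound implies $|U|\le1$ for $|z_1|\le\rho$.

By (4.1), (2.3) and Markov's inequality, outside a further set of measure $\kappa/4$ we have
$$\|(qD)(\cdot,z')\|_2\le Ce^{-A},\qquad\int_{\mathbf T}\log|q(\cdot,z')|\ge-Cm.$$
Jensen's inequality then gives $\int_{\mathbf T}\log|D(\cdot,z')|\le-A+C(m+1)$.

*Step 3: removing the zeros.* Fix one of the remaining lines. By Property 3 of Lemma 1, $U=bG$ with $\deg b=o(n)$ and $|G|\ge e^{-o(n)}$ on $|z_1|\le\rho^2$. By Property 1,
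$$|bR-V/G|=|D/G|\le\Lambda:=e^{-\theta A+Cm+o(n)}\qquad\text{on }|z_1|=\rho^2 .$$
Here $V/G$ is holomorphic in $|z_1|\le\rho^2$.

Repeat the argument with the piece for $\nu=e_1$. This gives a monic polynomial $b_*$ of degree $o(n)$ with zeros in the unit disc. On $|z_1|=\rho^{-2}$, the function $b_*(1/z_1)R$ is within $\Lambda$ of a function holomorphic in $\rho^{-2}\le|z_1|\le\infty$. For large $n$, the lines discarded in the two arguments have total measure at most $\kappa$.

Set $\tilde q(z_1)=b(z_1)b_*(1/z_1)$. Then $M(\tilde q)=1$, and both factors have degree at most $k$ for large $n$. Each factor is bounded by $e^{o(n)}$ on $\Omega$. Cauchy's estimates on the two circles show that the Laurent coefficients $c_j$ of $\tilde qR$ satisfy
$$|c_j|\le\rho^{2|j|}\Lambda e^{o(n)},\qquad|j|>k.$$
With $\tilde p=\sum_{|j|\le k}c_jz_1^j$ we obtain $\|\tilde qR-\tilde p\|_\infty\le e^{-\theta A+Cm+k}$ for large $n$. □

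The approximants on different lines are unrelated. The next lemma combines them, increasing the degree only by a constant factor.

**Lemma 4** *If $k\ge1$ and $R$ is $(k,A)$-approximable on lines, then $E(4dk)\ge\frac12\theta^dA-Ck$, where $C=C(d,\rho)$.*

**Proof:** We may assume that $A\ge0$. Call $z\in\mathbf T^d$ *$i$-good* if, on the line through $z$ in direction $i$, there are $\tilde p,\tilde q\in\mathcal L_k$ with
$$\|\tilde qR-\tilde p\|_\infty\le e^{-A},\qquad\|\tilde q\|_\infty\le4^k,\qquad|\tilde q(z_i)|\ge4^{-k/\kappa}.$$
The $i$-good points form a closed set; let $B_i$ be its complement. If $M(\tilde q)=1$, then $\|\tilde q\|_\infty\le4^k$ and $\int\log^-|\tilde q|=\int\log^+|\tilde q|\le k\log4$. Markov's inequality and Fubini's theorem therefore show that $B_i$ has measure at most $2\kappa$.

Put $l=4dk$ and $K=(8d+4)k$. Let $X_1,\dots,X_d$ be rotations of the set of $K$th roots of unity. Let $\mu_i$ be the uniform probability measure on
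$$S_i=\mathbf T^i\times X_{i+1}\times\dots\times X_d .$$
By averaging, we can choose the rotations so that $\sum_{i\ge1}\mu_i(B_i)\le2d\kappa$.

Let $Y_0=S_0$. For $z\in S_i$, its *companions* are the $K$ points obtained by replacing $z_i$ with an element of $X_i$. Let $Y_i$ consist of the $i$-good points of $S_i$ which have at most $k$ companions outside $Y_{i-1}$. Markov's inequality gives
$$\mu_i(S_i\setminus Y_i)\le\mu_i(B_i)+(8d+4)\,\mu_{i-1}(S_{i-1}\setminus Y_{i-1}).$$
By the choice of $\kappa$, the set $Y_d\subset\mathbf T^d$ has measure at least $1/2$.

We have $K^d=(2l)^d(1+\frac1{2d})^d<2(2l+1)^d$. Counting dimensions, we find $P,Q\in\mathcal L_l$ with $\max(\|P\|_\infty,\|Q\|_\infty)=1$ such that $F=QR-P$ vanishes on $S_0$. Put $a_i=\sup_{Y_i}|F|$, so that $a_0=0$.

Take $z\in Y_i$. On its line in direction $i$, consider
$$W=Q\tilde p-P\tilde q=\tilde qF-Q(\tilde qR-\tilde p)\in\mathcal L_{l+k}.$$
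Then $|W|\le4^ka_{i-1}+e^{-A}$ on $X_i$, with at most $k$ exceptions. Let $Z$ be the monic polynomial whose zeros are the exceptional points. The exponents of $WZ$ lie among at most $2(l+k)+1+k\le K$ consecutive integers. The discrete Parseval identity on $X_i$ gives
$$M(W)=M(WZ)\le\|WZ\|_2\le2^k(4^ka_{i-1}+e^{-A}).$$
By (2.3) and the lower bound on $|\tilde q(z_i)|$, we conclude that $a_i\le e^{Ck}(a_{i-1}+e^{-A})$. Hence $|F|\le e^{Ck-A}$ on $Y_d$.

Also $|F|\le e^{Ck}$ on $\Omega^d$. Property 2 of Lemma 1 now gives $\|F\|_\infty\le\exp(Ck-\theta^dA/2)$. If $\|F\|_\infty\le1/2$, then $\|Q\|_\infty\ge1/2$ and the lemma follows. Otherwise it follows from $E\ge0$, after increasing $C$. □

We can now prove the main theorem.

**Theorem 1** *Let $d\ge1$, and assume (2.1) and (S). Then the model has a compactly supported generator $\tilde\phi$, and $\tilde\phi(\cdot/2)$ is a finite linear combination of the integer shifts of $\tilde\phi$.*

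**Proof:** We first show that $R$ is rational. Put $\theta_1=\theta^{d+1}/2$. Under the hypotheses of Lemma 3, the two preceding lemmas give
$$E(4d\lfloor\varepsilon n\rfloor)\ge\theta_1A-C(m+\varepsilon n), \tag{4.2}$$
where $\theta_1$ and $C$ do not depend on $\varepsilon$. We use this inequality twice.

Since $R$ is holomorphic near $\Omega^d$, its Laurent partial sums allow us to take $q=1$, $m=0$ and $A=cn$ with some $c>0$. For each small $\varepsilon$ and all large $n$, the right side of (4.2) is then at least $\theta_1cn/2$. As $\varepsilon$ is arbitrary and $E$ is monotone,
$$E(n)/n\to\infty. \tag{4.3}$$

Suppose that every $E(n)$ is finite, and fix an integer $r\ge2/\theta_1$. Apply (4.2) with $\varepsilon=1/(4dr)$, $m=n=rj$ and $A=E(rj)$. By (4.3), for all large $j$,
$$E(j)\ge\theta_1E(rj)-2Crj\ge\tfrac12\theta_1E(rj)\ge E(rj)/r .$$
Thus $E(n)/n$ is bounded along a geometric progression, contradicting (4.3). So every $R_\eta$ is rational.

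Next we find a common denominator. Let $\mathcal H=L^2([0,1]^d)$. For each $n$, consider the set of $\eta\in\mathcal H$ such that $qR_\eta\in\mathcal L_n$ for some nonzero $q\in\mathcal L_n$. These sets are closed and cover $\mathcal H$. By Baire's theorem, one of them contains a ball. Taking differences and scalar multiples, we see that the rational functions $R_\eta$, $\eta\in\mathcal H$, have bounded degree.

Choose $\eta_1\in\mathcal H$ so that $R_{\eta_1}=P/Q$, with $P,Q$ coprime polynomials, has a denominator of maximal total degree. For any $\eta\in\mathcal H$ and all but finitely many $\lambda$, the reduced denominator of $R_{\eta_1}+\lambda R_\eta$ is the least common multiple of the two denominators. By maximality, all $QR_\eta$ are polynomials, and their degrees are bounded.

The polynomial $Q$ has no zero on $\mathbf T^d$. Indeed, near such a zero $P=R_{\eta_1}Q$ would vanish on the hypersurface $Q=0$, which is impossible for coprime polynomials. Hence $b=Q/[\phi,\eta_0]$ is continuous and zero-free on $\mathbf T^d$, and $\tilde\phi=\sum b_k\phi(\cdot-k)$ is a generator. For $\eta\in\mathcal H$, the functions $[\tilde\phi,\eta]=QR_\eta$ are polynomials of bounded degree. Therefore $\tilde\phi$ vanishes on all but finitely many unit cubes.

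Finally, write $\tilde\phi(\cdot/2)=\sum\tilde h_k\tilde\phi(\cdot-k)$. Both $\tilde hQ=[\tilde\phi(\cdot/2),\eta_0]$ and $\tilde hP=[\tilde\phi(\cdot/2),\eta_1]$ are Laurent polynomials. Since $P$ and $Q$ are coprime, so is $\tilde h$. □

## 5 Reconstructability of Scale-limited Signals

The first consequence concerns the restoration of a missing region of an image.

**Theorem 2** *Let $d\ge1$ and assume (2.1). The following are equivalent.*

1. *The model is not compactly generated.*
2. *For every $J$ and every bounded open set $G$, each $f\in\mathcal P_J$ which vanishes on a neighborhood of $\partial G$ vanishes on $G$.*

**Proof:** If statement 2 fails, then a dilate of $f\mathbf 1_G$ is a compactly supported piece, and Theorem 1 applies. Conversely, a compactly supported generator violates statement 2 when $G$ is a large ball. □

For the rest of the paper, $d=1$. Call the model *causal* if $\mathcal P_0$ contains a nonzero function supported in a right half-line, and *anticausal* if it contains one supported in a left half-line. The *range* of a bounded interval $(a,b)$ is the largest open interval containing it on which every $f\in\mathcal P_J$ is determined by $f|_{(a,b)}$. Put
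$$a_J=2^{-J}\lfloor2^Ja\rfloor,\qquad b_J=2^{-J}\lceil2^Jb\rceil .$$

**Theorem 3** *Let $d=1$ and assume (2.1). If $f\in\mathcal P_J$ vanishes on $(a,b)$, then $f\mathbf 1_{(-\infty,a)}$ and $f\mathbf 1_{(b,\infty)}$ belong to $\mathcal P_J$. The range of $(a,b)$ is as follows.*

| Model | Range |
|---|---|
| neither causal nor anticausal | $\mathbf R$ |
| causal only | $(-\infty,b_J)$ |
| anticausal only | $(a_J,\infty)$ |
| both | $(a_J,b_J)$ |

*The last case occurs if and only if the model is compactly generated.*

**Proof:** We may take $J=0$. The last assertion follows from Theorem 1, since a model which is both causal and anticausal satisfies (S).

*Splitting.* There is nothing to prove if one of the two halves of $f$ is zero. Otherwise (S) holds, and we have $\tilde\phi,\tilde h,P,Q$ as in the proof of Theorem 1. What remains is the classical local independence property [7], [8], [12], for which we include an argument.

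We have $[\tilde\phi,\eta_0]=Q$ and $[\tilde\phi,\eta_1]=P$. By Bézout's identity, some finite combination $\tilde\eta$ of shifts of $\eta_0,\eta_1$ satisfies $[\tilde\phi,\tilde\eta]=1$. Thus $[f,\tilde\eta]$ is the coefficient series of $f$ with respect to $\tilde\phi$. Put $Z=[\tilde\phi,\tilde\eta(\cdot/2)]$. Computing the even coefficients of $\tilde hZ=[\tilde\phi(\cdot/2),\tilde\eta(\cdot/2)]$, we find
$$\tilde h(z)Z(z)+\tilde h(-z)Z(-z)=4. \tag{5.1}$$

Let $L$ be the difference between the extreme exponents of $\tilde h$. Call $c=c_-+c_+$ a *cut* if the exponents of $c_+$ exceed those of $c_-$ by more than $L$. For large $j$, the coefficients of $f(\cdot/2^j)$ vanish on a long block. They therefore have a cut whose parts represent the two halves of this function.

Suppose that $c(z)=\tilde h(z)x(z^2)$ has a cut. The series $\tilde h(-z)c(z)$ is even. The two series $\tilde h(-z)c_\pm(z)$ have disjoint exponents, so each of them is even. By (5.1),
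$$c_\pm(z)=\tilde h(z)x_\pm(z^2),\quad\text{where}\quad4x_\pm(z^2)=c_\pm(z)Z(z)+c_\pm(-z)Z(-z).$$
Comparison of the extreme exponents shows that $x=x_-+x_+$ is again a cut. Descending $j$ times, we conclude that both halves of $f$ lie in $\mathcal P_0$.

*Endpoints.* Let nonzero $f,g\in\mathcal P_0$ have supports with finite left endpoints $\alpha,\beta$. Let $\mu_f$ be the measure on $\mathbf Z$ whose masses are the coefficients of $[f,\eta_0]$. It is nonzero and has a leftmost atom. By (2.2),
$$[f,\eta_0][g,\eta]=[g,\eta_0][f,\eta]\quad\text{for all }\eta,$$
which says that $\mu_f*g=\mu_g*f$. Comparing left endpoints gives $\alpha-\beta\in\mathbf Z$. For $g=f(\cdot/2)$ we have $\beta=2\alpha$, so $\alpha\in\mathbf Z$. By shifting, every integer occurs as a left endpoint.

Together with the splitting, this shows that the range ends on the right at $\lceil b\rceil$ if the model is causal, and at $+\infty$ otherwise. The left end is treated in the same way. □

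Let $\mathbf P_J$ be the orthogonal projection onto $\mathcal P_J$, and let $\mathbf Q_T$ be multiplication by $\mathbf 1_{|t|>T}$. The generalized PG algorithm of [16] is
$$f^{(0)}=f\mathbf 1_{[-T,T]},\qquad f^{(l+1)}=f^{(0)}+\mathbf Q_T\mathbf P_Jf^{(l)}.$$

**Corollary 1** *Assume (2.1), and let $T>0$ and $J\in\mathbf Z$. If the model is neither causal nor anticausal, then $\Pi=\infty$, and $f^{(l)}\to f$ in $L^2(\mathbf R)$ for every $f\in\mathcal P_J$. This applies in particular when $\phi$ is symmetric about an integer or half-integer and the model is not compactly generated. If the model is causal or anticausal, then $\Pi=2^{-J}\lceil2^JT\rceil$.*

**Proof:** The values of $\Pi$ follow from Theorem 3. For symmetric $\phi$, causality and anticausality are equivalent. Finally, $f-f^{(l)}=(\mathbf Q_T\mathbf P_J)^{l+1}f$. By von Neumann's alternating projection theorem, this tends to the projection of $f$ onto $\mathcal U_J^\perp$. □

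Causality can be expressed through the filter $h(z)=\sum h_kz^k$, defined by $\phi(\cdot/2)=\sum h_k\phi(\cdot-k)$. We use the convention $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$.

**Proposition 1** *Under (2.1), the model is causal if and only if $h(z)b(z^2)/b(z)$ extends holomorphically to the unit disc for some $b$ which is holomorphic and zero-free near $\mathbf T$. The same holds for anticausality, with the disc replaced by $1<|z|\le\infty$.*

**Proof:** The generator $\tilde\phi=\sum b_k\phi(\cdot-k)$ has the filter $\tilde h(z)=h(z)b(z^2)/b(z)$. Suppose that $\tilde h$ is holomorphic in the disc. The products $\prod_{j=1}^n\frac12\tilde h(e^{-i\xi/2^j})$ are then Fourier transforms of measures on $[0,\infty)$. They have a common polynomial bound and converge pointwise to a nonzero multiple of the transform of $\tilde\phi$. Hence $\tilde\phi$ is supported in $[0,\infty)$.

Conversely, let $0\ne f\in\mathcal P_0$ be supported in $[0,\infty)$. Every $R_\eta=[f,\eta]/[f,\eta_0]$ is meromorphic in the disc. Its nonzero poles, with multiplicities, lie among the finitely many zeros of $[f,\eta_0]$ in $0<|z|<\rho^3$. Let $Q$ be a polynomial of least degree which removes these poles for all $\eta$, and take $b=Q/[\phi,\eta_0]$.

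The functions $[\tilde\phi,\eta]=QR_\eta$ have no common zero in the punctured disc, by minimality and because $R_{\eta_0}=1$. For $\eta\in\mathcal H$ their poles at 0 have bounded order, so $\tilde\phi$ is supported in a right half-line. The identity $\tilde hQR_\eta=[\tilde\phi(\cdot/2),\eta]$ now shows that $\tilde h$ is holomorphic in the disc, apart from a possible pole at 0. Multiplying $b$ by a power of $z$ removes this pole. The anticausal case follows by reflection. □

## 6 Examples

If $f\in\mathcal P_0$ and $\hat f\ne0$ almost everywhere, then
$$\frac{\hat\phi(\xi+2\pi)}{\hat\phi(\xi)}=\frac{\hat f(\xi+2\pi)}{\hat f(\xi)}. \tag{6.1}$$
In a causal or anticausal model, this ratio is therefore a quotient of two Hardy functions of a half-plane, that is, a function of bounded type.

Let $\phi_0$ be the Daubechies scaling function supported on $[0,3]$, oriented so that its filter is $h_0(z)=c(1+z)^2(z-w)$ with $w=2-\sqrt3$. It is Hölder continuous with some exponent $\alpha>0$ [1].

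Our first example shows that Sobolev regularity does not determine the range. For real $\lambda\ne0$, define
$$\hat\phi(\xi)=\hat\phi_0(\xi)\exp\Big(i\lambda\sum_{j\ge1}\sin(\xi/2^j)\Big).$$
This function is refinable and $|\hat\phi|=|\hat\phi_0|$. So it is an orthonormal scaling function with the same Sobolev regularity as $\phi_0$. The exponential factor is bounded on horizontal strips, which gives (2.1).

The ratio (6.1) for $\phi$ equals the ratio for $\phi_0$, which has bounded type in both half-planes, multiplied by a zero-free entire function $F$. This function satisfies
$$\log|F(iy)|=2\lambda\sinh(y/2)+O(e^{|y|/4}).$$
For a zero-free holomorphic function of bounded type, the log modulus is a difference of positive harmonic functions, and so is $O(|y|)$ along the imaginary axis. Hence the model is neither causal nor anticausal. Thus $\Pi=2^{-J}\lceil2^JT\rceil$ for $\lambda=0$, whereas $\Pi=\infty$ for every $\lambda\neq0$.

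Our second example shows that the decay assumption in Theorem 1 is sharp.

**Theorem 4** *Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(t)=o(t)$ as $t\to\infty$. There is a real continuous orthonormal scaling function with $|\phi(t)|\le Ce^{-\omega(|t|)}$ whose model is both causal and anticausal, but contains no nonzero compactly supported function.*

In particular, this model contains a signal with a gap in its support.

**Proof:** Passing to a concave majorant and subtracting a constant, we may assume that $\omega$ is subadditive and $\omega(0)=0$. Then $W(t)=(1+|t|)^2e^{\omega(|t|)}$ is submultiplicative. Put $w_i=w^{2^{-i}}$ for $i\ge0$, and define
$$s(z)=1+(z-1)\sum_{i\ge1}\frac{\varepsilon_i}{z+w_i},\qquad h=h_0s .$$
On $\mathbf T$, each $1/(z+w_i)$ has only negative powers of $z$. Its coefficients have finite $W$-weighted $\ell^1$ norm, since $\omega(t)=o(t)$. Choose $\varepsilon_i>0$ so that the norms of the terms $\varepsilon_i/(z+w_i)$ add up to a small number $\varepsilon$.

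*Construction.* Define $\hat\phi_n(\xi)=\hat\phi_0(\xi)\prod_{j=1}^ns(e^{-i\xi/2^j})$. Each factor acts as a convolution of norm at most $1+C\varepsilon$ for the norm $\|W\cdot\|_\infty$. The factor $z-1$ in $s-1$ produces the difference $\phi_0(\cdot-2^{-n})-\phi_0$, so
$$\|W(\phi_n-\phi_{n-1})\|_\infty\le C\varepsilon(1+C\varepsilon)^n2^{-\alpha n}.$$
For small $\varepsilon$, the $\phi_n$ converge to a real continuous function $\phi_*$ with $\|W(\phi_*-\phi_0)\|_\infty\le C\varepsilon$. It is refinable with filter $h$, and $\int\phi_*=1$.

The Gram symbol $G=[\phi_*,\phi_*]$ is within $C\varepsilon$ of 1 in the Banach algebra $\ell^1$ with weight $e^{\omega(|k|)}$. By the binomial series, $G^{-1/2}$ lies in this algebra. Thus $\phi_*$ generates a multiresolution analysis, and its orthonormalization $\phi$ has the required decay.

*Anticausality.* Since $s$ has no positive powers, $\phi_*$ is supported in $(-\infty,3]$.

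*Causality.* As $\sum(1-w_i)<\infty$, there is a Blaschke product $B$ with the zeros $w_i$, $i\ge0$. The zeros of $B(z^2)$ are $\pm w_i$, $i\ge1$, and $h_0(w_0)=0$. Therefore $\tilde h(z)=h(z)B(z^2)/B(z)$ is bounded and holomorphic in the disc. Telescoping gives
$$B(e^{-i\xi})\hat\phi_n(\xi)=B(e^{-i\xi/2^n})\,\hat\phi_0(\xi/2^n)\prod_{j=1}^n\tfrac12\tilde h(e^{-i\xi/2^j}).$$
The right side lies in the Hardy space of the lower half-plane, and so does its $L^2$ limit $B(e^{-i\xi})\hat\phi_*(\xi)$. This limit is the transform of a nonzero element of $\mathcal P_0$ supported in $[0,\infty)$.

*Absence of compact support.* If $\mathcal P_0$ contained a nonzero compactly supported function, the ratio (6.1) would be meromorphic in $\mathbf C$. Now $s$ is holomorphic off $[-1,0]$, has no zero on $\mathbf T$, and satisfies $s(1)=1$. By the product formula for $\hat\phi_*$, the ratio near $\xi=0$ equals $s(-e^{-i\xi/2})$ times a nonzero meromorphic function. So $s$ would be meromorphic at $-1$. This is impossible, because its poles $-w_i$ accumulate there. □

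## 7 Conclusion

For dyadic models on the line with one exponentially decaying scaling function, signals supported on a half-line are the only obstruction to exact extrapolation. At each end, the range is either infinite or stops at the next point of the grid $2^{-J}\mathbf Z$. In any dimension, a compactly supported generator is the only obstruction to recovering a bounded region from its collar.

These results concern noise-free data, and we have given no stability estimate. Theorem 4 shows that exponential decay is sharp for Theorem 1 and for the last assertion of Theorem 3. It does not decide whether Theorem 2, or the splitting property in Theorem 3, remains true under weaker decay.
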